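# The Exact Trade-off between Label Privacy, Utility and Efficiency in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), one client holds the features and another holds labels that must be protected. Existing No-Free-Lunch theorems show that *privacy* leakage, *utility* loss and *efficiency* reduction cannot all vanish, but they do not say which combinations are attainable. We determine the attainable combinations for binary regression with $n$ Gaussian samples in $d$ dimensions, over all interactive protocols with arbitrary correlated randomness. When $1\ll d\ll n$, we give the exact trade-off, both for Jensen–Shannon leakage and for label differential privacy. For probit-type models and privacy parameter $\xi\le1$, we also find the optimal risk up to constants for every sample size and every number $B$ of uploaded bits. The privacy and communication budgets add when $n\xi^2\ge d$. They multiply when $n\xi^2<d$, where a risk of order $d^3/(n\xi^2B)$ appears. We apply these results to *Randomization*, *Homomorphic Encryption*, *Secret Sharing* and *Compression*.

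## 1 Introduction

In the basic form of VFL, client 1 owns the features and trains a model with the help of client 2, who owns the labels. The messages of client 2 can expose those labels [3]. There are two simple remedies. Client 2 can randomize every label, which needs little communication but wastes much of the sample. Alternatively, client 1 can upload its features and receive a noisy aggregate, which wastes almost nothing but moves the whole data matrix.

Zhang, Kang, Chen, Fan and Yang [1] proved a No-Free-Lunch (NFL) theorem that covers this setting. It bounds a weighted sum of privacy leakage, utility loss and efficiency reduction from below. The weights depend on the mechanism being analyzed, no mechanism is shown to meet the bound, and the efficiency of secret sharing falls outside its assumptions. This leads us to ask: *at what rate can bits uploaded by the adversary be exchanged for the privacy of the labels?*

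We answer this question for binary regression. For example, take logistic regression with a weak signal, label privacy parameter $\xi$, and an upload of $b$ bits per entry of the feature matrix. The best protocol wastes the fraction
$$4^{-b}\,\operatorname{sech}^2(\xi/2)$$
of the sample. At $\xi=1$ this is 79% with no upload, and 5% with two bits per entry.

We make three contributions.

- We prove an NFL theorem that holds for all protocols and is attained (**Theorems 4.3 and 4.4**). Five messages suffice, and neither further interaction nor a trusted dealer helps.
- We determine the optimal risk up to constants for all sample sizes and upload budgets (**Theorem 4.5**). It has an additive and a multiplicative regime. The lower bound in the second regime requires a Gaussian component in the label noise, as in the probit model.
- We apply the theorems to the four mechanisms considered in [1] (**Section 5**). Randomized response is optimal among all protocols that upload $o(nd)$ bits, and we obtain an efficiency lower bound for secret sharing.

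## 2 Related Work

### 2.1 Label Inference Attacks and Protection Mechanisms

Li et al. [3] recover labels from back-propagated gradients and design noise against such attacks. Yang et al. [4] make the gradients differentially private. Ghazi et al. [5] adapt randomized response to a prior learned in an earlier stage. Zhao et al. [6] give minimax rates for label privacy in the local and central models, which correspond to the two remedies above. Steinberger [7] obtains exact asymptotic constants under local privacy with a two-stage estimator. These works do not treat the range of upload budgets between the two models.

### 2.2 Privacy-Utility-Efficiency Trade-off

The NFL theorems [1, 2] are our starting point. For horizontally partitioned data, Chen, Kairouz and Özgür [8] show that the more restrictive of the privacy and communication constraints determines the error. In our additive regime it is the less restrictive one.

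For vertically partitioned data, the closest results impose one kind of constraint. Hadar et al. [9] determine the interactive communication cost of estimating a scalar correlation. Rahmani, Yassaee and Aref [10] treat covariance matrices up to logarithmic factors. Ordentlich and Polyanskiy [11] find the exact rate–distortion function of non-interactive Gaussian matrix multiplication. Auddy, Cai and Chakraborty [12] give interactive and non-interactive minimax rates for vertical linear regression in terms of the parties' privacy budgets. McGregor et al. [13] relate two-party differential privacy to information cost, and Jain, Radhakrishnan and Sen [14] trade the information revealed by the two parties for the index function. To our knowledge, neither the exact joint trade-off nor the multiplicative regime was known.

Our proofs borrow two standard ideas. One is to bound risk through the Fisher information of a transcript [15, 16]. The other is to condition on a prefix of one input and a suffix of the other, as in direct-sum theorems [17].

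## 3 A Vertical Federated Learning Framework

### 3.1 Notations

Let $d\ge3$ and $D=d-1$. The parameter $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Given $\theta$, the samples are independent, with
$$x_i\sim\mathcal N(0,I_d),\qquad \eta_i=\langle x_i,\theta\rangle,\qquad y_i\sim\operatorname{Ber}(p(\eta_i)),\qquad i\in[n].$$
Client 1 holds the matrix $X$ with rows $x_i$. Client 2 holds $y\in\{0,1\}^n$. The link $p$ is known and satisfies the following throughout.

**Assumption 3.1.** The function $p:\mathbb R\to(0,1)$ is $C^2$, with $p'>0$ and $p''$ bounded.

Logistic and probit links with any positive slope and any intercept qualify. With $\eta\sim\mathcal N(0,1)$, put
$$\omega=\frac{p'}{p(1-p)},\qquad v_0=\omega^2p(1-p),\qquad I_0=\mathbb E\,v_0(\eta).$$
Taylor's theorem and $0<p<1$ give $p'^2\le2\|p''\|_\infty\min(p,1-p)$. Hence $p'$ and $v_0$ are bounded.

We write $\mathrm{JS}(q\|p)$ for the Jensen–Shannon divergence between $\operatorname{Ber}(q)$ and $\operatorname{Ber}(p)$. It is convex and continuous on $[0,1]^2$. Information is measured in nats. Constants in $\lesssim$ and $\asymp$ depend only on $p$.

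### 3.2 Protection Mechanisms

**Definition 3.1 (Mechanism).** A dealer gives the clients arbitrarily correlated random variables $R_1$ and $R_2$, independent of $(\theta,X,y)$. The clients then exchange bits. Each bit is a function of the sender's data, the sender's random variable and the earlier bits. The earlier bits determine who speaks next and when to stop, and the exchange stops almost surely on every input.

Let $\Pi$ be the transcript. Client 1 computes its model $\hat\theta$ from its *view* $\mathcal V=(X,R_1,\Pi)$.

As in [1], client 1 is the semi-honest adversary. Its computing power is unbounded, and its features need no protection.

### 3.3 Privacy Leakage, Utility Loss and Efficiency Reduction

**Definition 3.2 (Privacy Leakage).** Let $F_i=\Pr(y_i=1\mid\mathcal V,\theta,y_{-i})$. The Bayesian privacy leakage is
$$\epsilon_p=\Big(\frac1n\sum_i\mathbb E\,\mathrm{JS}\big(F_i\,\|\,p(\eta_i)\big)\Big)^{1/2}.$$
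A mechanism is *$(\xi,\delta)$-private* if, for every $X$, every event $E$, and all $y,y'$ differing in one label,
$$\Pr(\mathcal V\in E\mid X,y)\le e^\xi\Pr(\mathcal V\in E\mid X,y')+\delta .$$

**Remark:** In [1] the posterior is averaged before the divergence is taken. Our adversary knows the mechanism, so its averaged posterior equals its prior. We therefore take the divergence first.

**Definition 3.3 (Utility Loss).** The risk is $\mathcal R=\mathbb E|\hat\theta-\theta|^2$, and the utility loss is
$$\epsilon_u=1-\frac{d}{nI_0\mathcal R}.$$
Without protection, the optimal risk is asymptotically $d/(nI_0)$. So $\epsilon_u$ is the fraction of the sample that is wasted.

**Definition 3.4 (Efficiency Reduction).** The upload $B$ is the expected number of bits sent by client 1. The efficiency reduction is $\epsilon_e=B/(nd)$.

Without protection no upload is needed, since client 2 can send $y$. Our lower bounds place no limit on the messages of client 2. In our mechanisms it sends $O(n+d\log(nd))$ bits in expectation.

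## 4 No Free Lunch Theorem in Vertical Federated Learning

### 4.1 Reduction to a Single Sample

The score of the full data on the sphere is
$$S=\sum_iu_is_i,\qquad u_i=x_i-\eta_i\theta,\qquad s_i=\omega(\eta_i)\big(y_i-p(\eta_i)\big).$$
Let $\bar S=\mathbb E[S\mid\theta,\mathcal V]$. The Fisher information retained by the view, per sample and per direction, is $J=\mathbb E|\bar S|^2/(nD)$. Since $\mathbb E|S|^2=nDI_0$, we have $J\le I_0$.

The first lemma is a van Trees inequality on the sphere.

**Lemma 4.1.** Every mechanism satisfies $\mathcal R\ge\big(1+\sqrt{nJ/D}\big)^{-2}$.

The second lemma bounds the lost information by the product of two residual variances, one for a feature vector and one for a label.

**Lemma 4.2.** For every mechanism with $B<\infty$ there are random variables $\eta\sim\mathcal N(0,1)$, $Q\in[0,1]$ and $g>0$ such that
$$I_0-J\ \ge\ \mathbb E\big[g\,\omega(\eta)^2Q(1-Q)\big],\tag{1}$$
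$$\mathbb E[Q\mid\eta]=p(\eta),\qquad \mathbb E\,\mathrm{JS}(Q\|p(\eta))\le\epsilon_p^2,\tag{2}$$
$$\mathbb E[g\mid\eta]\le1,\qquad \mathbb E(g-1)_+\le D^{-1/2},\qquad \mathbb E\log_4(1/g)\le \frac B{nD}.\tag{3}$$
If the mechanism is $(\xi,\delta)$-private, then, given $\eta$, the variable $Q$ is the posterior of a $\operatorname{Ber}(p(\eta))$ bit observed through a $(\xi,\delta)$-differentially private channel.

Both lemmas are proved in Appendix A.

### 4.2 Trade-off between Privacy, Utility and Efficiency

A *test pair* consists of random variables $Q\in[0,1]$ and $\kappa\ge0$, jointly distributed with $\eta\sim\mathcal N(0,1)$, such that $\mathbb E[Q\mid\eta]=p(\eta)$. Here $Q$ represents the belief about one label, and $\kappa$ the number of bits spent on each feature of that sample. Define
$$\mathcal L(Q,\kappa)=\frac1{I_0}\mathbb E\big[4^{-\kappa}\omega(\eta)^2Q(1-Q)\big],$$
$$\Phi(a,b)=\inf\big\{\mathcal L(Q,\kappa):\ \mathbb E\,\mathrm{JS}(Q\|p(\eta))\le a^2,\ \ \mathbb E\kappa\le b\big\}.$$

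**Theorem 4.3 (Exact NFL theorem).** Let $d\to\infty$ and $n/d\to\infty$.

(i) Every sequence of mechanisms with bounded $\epsilon_e$ satisfies $\epsilon_u\ge\Phi(\epsilon_p,\epsilon_e)-o(1)$.

(ii) For all $a,b>0$ there are mechanisms with $\epsilon_p\le a$, $\epsilon_e\le b$ and $\epsilon_u\to\Phi(a,b)$.

Under differential privacy the optimization has an explicit solution. *Randomized response at level $\xi$* flips a label with probability $1/(1+e^\xi)$. Let $Q_\xi$ be the resulting posterior given $\eta$, and let $v_\xi=\omega(\eta)^2Q_\xi(1-Q_\xi)$. Put
$$\Phi_\xi(b)=\frac{\mathbb E\min(v_\xi,\tau)}{I_0},\qquad\text{where $\tau$ solves }\ \mathbb E\log_4^+(v_\xi/\tau)=b .$$

**Theorem 4.4.** Fix $\xi>0$, and let $d\to\infty$, $n/d\to\infty$ and $\delta\to0$.

(i) Every sequence of $(\xi,\delta)$-private mechanisms with bounded $\epsilon_e$ satisfies $\epsilon_u\ge\Phi_\xi(\epsilon_e)-o(1)$.

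(ii) Let $b>0$. If $(d+\ln n)\ln(1/\delta)=o(n)$, there are $(\xi,\delta)$-private mechanisms with $\epsilon_e\le b$ and $\epsilon_u\to\Phi_\xi(b)$. If $n/d^2\to\infty$, there are such mechanisms with $\delta=0$.

**Remark:** For $p(t)=1/(1+e^{-rt})$ and $r\to0$, the ratio $v_\xi/I_0$ stays bounded and tends to $\operatorname{sech}^2(\xi/2)$. This gives the formula in Section 1.

The optimal mechanism is specified by a channel $W(\cdot\mid y,t)$ with a finite output $V$, a rate $\kappa(t,V)$, and a weight $0\le\bar\omega(t)\le\omega(t)$. All three depend on $t$ only through its cell in a finite partition of $\mathbb R$. Let $Q(t,V)$ be the posterior of $y$ under the prior $p(t)$.

1. Client 2 applies randomized response to $n_0=\lceil n^{7/8}d^{1/8}\rceil$ labels. From these, client 1 forms a unit pilot estimate $\theta_0$. The remaining steps use the other $n_1=n-n_0$ samples.
2. Client 1 sends the cell of each $t_i=\langle x_i,\theta_0\rangle$. Client 2 replies with $V_i\sim W(\cdot\mid y_i,t_i)$.
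3. Client 1 sends a quantized vector $\hat x_i$, using $\kappa(t_i,V_i)$ bits per coordinate.
4. Client 2 returns $\sum_i\bar\omega(t_i)y_i\hat x_i$, with noise added and coordinates rounded to integers.
5. With $Q_i=Q(t_i,V_i)$, client 1 takes one step from $\theta_0$ along the sum of
$$\psi_i=\bar\omega(t_i)\big[(Q_i-p(t_i))\,x_i+(y_i-Q_i)\,\hat x_i\big].\tag{4}$$

The vector $\psi_i$ differs from the unprotected gradient $\bar\omega(t_i)(y_i-p(t_i))x_i$ by $\bar\omega(t_i)(y_i-Q_i)(x_i-\hat x_i)$. This product of two errors matches (1). The lower bounds are proved in Appendix A, and the mechanism is analyzed in Appendix D.

### 4.3 Trade-off for All Sample Sizes

The mechanism above needs enough data to learn from randomized labels alone. With less data the trade-off changes form. To prove this we use one more assumption.

**Assumption 4.1.** There are $\sigma_0>0$ and a measurable $q:\mathbb R\to[0,1]$ such that $p(t)=\mathbb E\,q(t+\sigma_0G)$, where $G\sim\mathcal N(0,1)$.

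Probit links satisfy this assumption, with or without random label flips.

**Theorem 4.5.** Let $n\ge1$, $d\ge3$, $0<\xi\le1$ and $B\ge0$. Let $\mathcal R^*$ be the infimum of the risk over $(\xi,0)$-private mechanisms with upload at most $B$. If $n\xi^2\ge d$, or if Assumption 4.1 holds, then
$$\mathcal R^*\asymp\min\Big\{1,\ \Big(1+\frac d{n\xi^2}\Big)\frac d{n_*}\Big\},\qquad n_*=\min\Big\{n,\ n\xi^2+\frac Bd\Big\}.$$

When $n\xi^2\ge d$, the effective sample size is $n_*$. Each randomized label contributes $\xi^2$ of a sample, and every $d$ uploaded bits contribute one more sample.

When $n\xi^2<d$ and $d^3/(n\xi^2)\le B\le nd$, the risk is of order $d^3/(n\xi^2B)$. In this range, halving $\xi$ quadruples the upload needed for a given risk, up to constants, and a larger sample reduces it.

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. All our upper bounds hold for each fixed $\theta$, so the results are also minimax statements.

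## 5 Applications

Table 1 compares the mechanisms in the regime of Theorem 4.4.

**Table 1.** Logistic regression in the weak-signal limit, with privacy parameter $\xi$.

| Mechanism | Upload | Utility loss |
|---|---|---|
| Randomization | none | $\operatorname{sech}^2(\xi/2)$ |
| Compression with a noisy sum | $bnd$ bits | $4^{-b}$ |
| Both, combined as in (4) | $bnd$ bits | $4^{-b}\operatorname{sech}^2(\xi/2)$ |
| Secret sharing | $bnd$ bits | at least $4^{-b}\operatorname{sech}^2(\xi/2)$ |
| Paillier (computational privacy only) | $d$ ciphertexts | $0$ |

### 5.1 Randomization Mechanism

**Theorem 5.1.** For $\xi\le1$, randomized response yields a unit vector $\hat\theta$ with $\mathbb E|\hat\theta-\theta|^4\lesssim d^2/(n\xi^2)^2$. In the regime of Theorem 4.4, randomized response with a suitable estimator attains $\epsilon_u\to\Phi_\xi(0)$. No $(\xi,\delta)$-private mechanism with upload $o(nd)$ does asymptotically better.

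The first claim is proved in Appendix C and the second in Appendix D. The third is Theorem 4.4(i).

Consider split training of a linear bottom model that uploads $o(d)$ bits per sample over all epochs. By Theorem 5.1, no private perturbation of its gradients can outperform flipping each label once.

### 5.2 Paillier Homomorphic Encryption

The lower bounds need an unbounded adversary, as a standard use of additive encryption shows (compare [18]). Client 2 sends its labels encrypted under its own key. Client 1 evaluates $\sum_i\bar\omega(t_i)y_ix_i$ in fixed-point arithmetic and uploads $d$ ciphertexts, together with the noise scale. Client 2 decrypts them and returns the sum with noise added.

This realizes steps 3 and 4 with $\hat x_i=x_i$ up to rounding, so step 2 can be dropped and the utility loss tends to zero. Privacy now rests on the security of the encryption. In this setting, encryption saves communication that no information-theoretic mechanism can save.

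### 5.3 Secret Sharing Mechanism

Definition 3.1 includes two-party protocols that use additive shares, multiplication triples or any other preprocessing. The next bound therefore supplies, for our model, the entry that [1] leaves open for secret sharing.

**Corollary 5.2.** Let $c_p=\exp(\mathbb E\ln v_0(\eta))/I_0$. In the regime of Theorem 4.3, mechanisms with $\epsilon_p\to0$ and bounded $\epsilon_e$ satisfy
$$\epsilon_u\ge c_p\,4^{-\epsilon_e}-o(1).$$

The constant $c_p$ is positive for logistic and probit links. The proof is in Appendix A.

### 5.4 Compression Mechanism

When the upload is far below one bit per entry, client 1 can sum its feature vectors in $k$ blocks and quantize the sums. Each label then has a small influence on its block, which improves privacy at no cost in bits.

**Theorem 5.3.** For $1\le k\le n$ and $\xi\le1$, there is a $(\xi,0)$-private mechanism with upload $O(kd)$ and
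$$\mathcal R\lesssim\Big(1+\frac d{n\xi^2}\Big)\frac dk .$$

The proof is in Appendix C.

## 6 Conclusion and Future Work

For binary regression on vertically partitioned Gaussian data, we have determined the exact trade-off between label privacy, utility and efficiency when $1\ll d\ll n$. For probit-type links we have determined it up to constants for all sample sizes, under pure differential privacy with $\xi\le1$.

Several questions remain. The logistic link does not satisfy Assumption 4.1, so for it we have not proved that Theorem 5.3 is optimal when $n\xi^2<d$. We also do not know whether the multiplicative lower bound holds under approximate privacy or Bayesian leakage. Finally, it would be useful to treat non-Gaussian features, an unknown link, and features that need protection themselves.

## References

[1] X. Zhang, Y. Kang, K. Chen, L. Fan, Q. Yang. Trading off privacy, utility and efficiency in federated learning. arXiv:2209.00230.

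[2] X. Zhang, H. Gu, L. Fan, K. Chen, Q. Yang. No free lunch theorem for security and utility in federated learning. arXiv:2203.05816.

[3] O. Li et al. Label leakage and protection in two-party split learning. ICLR, 2022.

[4] X. Yang, J. Sun, Y. Yao, J. Xie, C. Wang. Differentially private label protection in split learning. arXiv:2203.02073.

[5] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. NeurIPS, 2021.

[6] P. Zhao, C. Ma, L. Shen, S. Wang, R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309.

[7] L. Steinberger. Efficiency in local differential privacy. Annals of Statistics, 2024.

[8] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.

[9] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

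[10] M. R. Rahmani, M. H. Yassaee, M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

[11] O. Ordentlich, Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780.

[12] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[14] R. Jain, J. Radhakrishnan, P. Sen. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. FOCS, 2002.

[15] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[16] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

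[17] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.

[18] S. Hardy et al. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677.

[19] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[21] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory, 2018.

[22] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

## A Lower Bounds for the Exact Trade-off

Write $\boldsymbol\eta=X\theta$, $u=(u_1,\dots,u_n)$ and $T=(\theta,\boldsymbol\eta,R_1,\Pi)$. The pairs $(T,u)$ and $(\theta,\mathcal V)$ determine each other. Given $\theta$, the $u_i$ are independent standard Gaussian vectors in $\theta^\perp$, and they are independent of $(\boldsymbol\eta,y,R_1,R_2)$.

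**Lemma A.1.** The transcript probabilities factor as
$$\Pr(\Pi=\pi\mid X,y,R_1=r)=\alpha_{\pi,r}(X)\,\beta_{\pi,r}(y).\tag{5}$$
Moreover, $u$ and $y$ are independent given $T$, and $I(u;T\mid\theta)\le B\ln2$.

*Proof.* Let $\alpha_{\pi,r}(X)$ indicate that the bits of client 1 in $\pi$ are consistent with $(X,r)$. Let $\beta_{\pi,r}(y)$ be the probability, given $R_1=r$, that the bits of client 2 are consistent with $(y,R_2)$. This gives (5).

Given $T$, the density of $(u,y)$ is the product of their densities given $(\theta,\boldsymbol\eta)$, multiplied by (5) and normalized. It therefore factors.

Given $(y,R_2)$, the bits of client 1 form a prefix-free encoding of $\Pi$. Hence
$$I(u;T\mid\theta)\le I(u;\Pi\mid\theta,\boldsymbol\eta,y,R_1,R_2)\le H(\Pi\mid y,R_2)\le B\ln2.\qquad\square$$

**Proof of Lemma 4.1.** Projecting onto the unit ball can only reduce the risk, so assume $|\hat\theta|\le1$. Since $p'$ is bounded, the vector field $\theta\mapsto\mathbb E[\hat\theta\mid\theta]$ is $C^1$ and can be differentiated under the expectation. Its tangential divergence is $\mathbb E[\langle\hat\theta,S\rangle\mid\theta]$.

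The divergence theorem on the unit sphere gives $\mathbb E\langle\hat\theta,S\rangle=D\,\mathbb E\langle\hat\theta,\theta\rangle$. Since $\langle\theta,S\rangle=0$,
$$D(1-\sqrt{\mathcal R})\le D\,\mathbb E\langle\hat\theta,\theta\rangle=\mathbb E\langle\hat\theta-\theta,\bar S\rangle\le\sqrt{\mathcal R\,nDJ}.$$
Solving for $\sqrt{\mathcal R}$ proves the lemma. $\square$

**Proof of Lemma 4.2.** By Lemma A.1, $S-\bar S=\sum_ju_j\bar s_j$, where $\bar s_j=s_j-\mathbb E[s_j\mid T]$. Define innovations in opposite orders:
$$\tilde u_i=u_i-\mathbb E[u_i\mid T,u_{>i}],\qquad \tilde s_i=s_i-\mathbb E[s_i\mid T,y_{<i}],\qquad Z=\sum_i\tilde u_i\tilde s_i .$$
Conditional independence gives
$$\mathbb E\big[\langle u_j\bar s_j,\tilde u_i\tilde s_i\rangle\mid T\big]=\mathbb E\big[\langle u_j,\tilde u_i\rangle\mid T\big]\;\mathbb E[\bar s_j\tilde s_i\mid T].$$
The first factor vanishes for $j>i$, and the second for $j<i$. For $j=i$ the product is $\mathbb E[|\tilde u_i|^2\mid T]\,\mathbb E[\tilde s_i^2\mid T]$. This is integrable, because it is at most $\mathbb E[|u_i|^2s_i^2\mid T]$.

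The summands of $Z$ are orthogonal by the same factorization. Thus $\mathbb E\langle S-\bar S,Z\rangle=\mathbb E|Z|^2$, and Cauchy–Schwarz yields
$$nD(I_0-J)=\mathbb E|S-\bar S|^2\ge\mathbb E|Z|^2=D\sum_i\mathbb E\big[g_i\,\omega(\eta_i)^2Q_i(1-Q_i)\big].$$
Here $g_i=\mathbb E[|\tilde u_i|^2\mid T,u_{>i}]/D$ and $Q_i=\Pr(y_i=1\mid T,y_{<i})$, which are independent given $T$. Let $(\eta,Q,g)$ be $(\eta_i,Q_i,g_i)$ at a uniformly random index. This proves (1).

We have $Q_i=\mathbb E[F_i\mid T,y_{<i}]$. The tower property and the convexity of $\mathrm{JS}$ give (2).

Let $\chi_i=|u_i|^2/D$. It is independent of $\eta_i$, with mean $1$ and variance $2/D$. Since $g_i\le\mathbb E[\chi_i\mid T,u_{>i}]$, the first two bounds in (3) follow. Gaussian vectors maximize entropy for a given total variance, so the chain rule gives
$$B\ln2\ge I(u;T\mid\theta)=\sum_i\big[h(u_i\mid\theta)-h(u_i\mid T,u_{>i})\big]\ge\frac D2\sum_i\mathbb E\ln(1/g_i).$$
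This is the third bound in (3), and it also shows that $g>0$ almost surely.

Finally, given $\eta_i$, the label $y_i$ is independent of $(\theta,X,y_{-i})$. For a private mechanism, the channel from $y_i$ to $(\theta,y_{-i},\mathcal V)$ is therefore $(\xi,\delta)$-private. So is the channel to its function $(T,y_{<i})$. $\square$

**Lemma A.2.** If two test pairs with the same $\eta$ satisfy $\mathbb E|Q-Q'|+\mathbb E|\kappa-\kappa'|\le h$, their values of $\mathcal L$ differ by $o(1)$ as $h\to0$, uniformly over the pairs.

*Proof.* By concavity, $\mathbb E[\omega^2Q(1-Q)\mid\eta]\le v_0(\eta)$. So the event $|\eta|>t$ contributes at most $\mathbb E[v_0;|\eta|>t]/I_0$ to each value. Its complement contributes at most $h\max_{[-t,t]}\omega^2/I_0$ to the difference. Let $h\to0$ and then $t\to\infty$. $\square$

Rescaling $\kappa$ now shows that $\Phi(a,\cdot)$ is uniformly continuous on $[0,\infty)$, uniformly in $a$.

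**Proof of Theorem 4.3(i).** In Lemma 4.2 set $\kappa=\log_4^+(1/g)$. Then $g\ge4^{-\kappa}$, and (3) gives
$$\mathbb E\kappa\le B/(nD)+D^{-1/2}=\epsilon_e+o(1).$$
Lemma 4.1 and (1) give
$$\epsilon_u\ge1-J/I_0-o(1)\ge\mathcal L(Q,\kappa)-o(1).\tag{6}$$
The claim follows from (2) and the continuity of $\Phi(a,\cdot)$. $\square$

**Proof of Theorem 4.4(i).** For $\tau>0$ let
$$\phi_\tau(v)=\min_{\kappa\ge0}\big(4^{-\kappa}v+\tau\kappa\ln4\big).$$
The minimum is attained at $\kappa=\log_4^+(v/\tau)$. It follows that $\Phi_\xi(b)=\min_{\mathbb E\kappa\le b}\mathcal L(Q_\xi,\kappa)$, which is uniformly continuous in $b$ by Lemma A.2. The function $\phi_\tau$ is concave and increasing, with $0\le\phi_\tau(v)\le v$.

By [19], every $(\xi,\delta)$-private channel with a binary input is a post-processing of one particular channel. That channel openly reveals the bit with probability $\delta$, and otherwise applies randomized response at level $\xi$. For the pair $(Q,\kappa)$ in (6), Jensen's inequality for each $\eta$ therefore gives
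$$\mathbb E\,\phi_\tau\big(\omega^2Q(1-Q)\big)\ge(1-\delta)\,\mathbb E\,\phi_\tau(v_\xi)\ge\mathbb E\,\phi_\tau(v_\xi)-\delta I_0 .$$

Take $\tau$ to be the level belonging to $b=\mathbb E\kappa$. The left side is at most $I_0\mathcal L(Q,\kappa)+\tau b\ln4$, while $\mathbb E\phi_\tau(v_\xi)=I_0\Phi_\xi(b)+\tau b\ln4$. Hence $\mathcal L(Q,\kappa)\ge\Phi_\xi(\mathbb E\kappa)-\delta$, and (6) finishes the proof. $\square$

**Proof of Corollary 5.2.** By (2) and Pinsker's inequality, $\mathbb E|Q-p(\eta)|\to0$. Lemma A.2 lets us replace $Q$ by $p(\eta)$ in (6). Jensen's inequality then gives $\mathbb E[4^{-\kappa}v_0]\ge4^{-\mathbb E\kappa}\exp(\mathbb E\ln v_0)$. $\square$

## B Lower Bounds for All Sample Sizes

Fix a $(\xi,0)$-private mechanism with $\xi\le1$ and upload at most $B$. Put $L=n\xi^2$. The next two lemmas prove the lower bound in Theorem 4.5 for $L\ge d$ and for $L<d$, respectively.

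**Lemma B.1.** $\mathcal R\gtrsim\min\{1,d/n_*\}$.

*Proof.* Take $(\eta,Q,g)$ from Lemma 4.2. Put $v=\omega^2Q(1-Q)$ and $\ell=\mathbb E\ln(1/g)$, so that $0\le\ell\lesssim B/(nd)$. By (1),
$$J\le\mathbb E(v_0-v)+\mathbb E[(1-g)v_0]+\mathbb E[(1-g)(v-v_0)].$$

Privacy places $Q/p$ and $(1-Q)/(1-p)$ in $[e^{-\xi},e^\xi]$. Therefore $|v-v_0|\lesssim\xi$, and the first term satisfies
$$\mathbb E(v_0-v)=\mathbb E[\omega^2(Q-p)^2]\le(e^\xi-1)^2I_0 .$$

Since $\mathbb E[1-g\mid\eta]\ge0$, the second term is at most $\|v_0\|_\infty\mathbb E(1-g)\le\|v_0\|_\infty\ell$.

For the third term, use $\mathbb Eg\le1$ and $(1-g)_+^2\le2(g-1-\ln g)$. These give $\mathbb E|1-g|\le2\,\mathbb E(1-g)_+\le2\sqrt{2\ell}$.

Altogether $J\lesssim\xi^2+\ell+\xi\sqrt\ell\lesssim\xi^2+B/(nd)$. Since also $J\le I_0$, we get $nJ\lesssim n_*$. Now apply Lemma 4.1. $\square$

For the multiplicative regime, we compare the true experiment with one in which the parameter is moved in a random direction and the label noise is reduced to compensate. The upload says little about the features in a random direction, so those features behave like the noise that was removed.

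**Lemma B.2.** If Assumption 4.1 holds and $L\le d$, then $\mathcal R\gtrsim\min\{1,d^2/(Ln_*)\}$.

*Proof.* Put $k=\min\{n,B/D\}$, so that $k\le\frac32n_*$. Let
$$\sigma=\min\{1,\sigma_0/8\}\cdot\min\{1,d/\sqrt{Lk}\}.$$
Given $\theta$, let $w$ be an independent uniform unit vector in $\theta^\perp$, and set $\theta'=\theta+\sigma w$. Define
$$p^\sharp(t)=\mathbb E\,q\Big(t+\sqrt{\sigma_0^2-\sigma^2}\,G\Big).$$
Then $p(t)=\mathbb E\,p^\sharp(t+\sigma G)$ and $|(p^\sharp)'|\le1/\sigma_0$.

*A Lipschitz likelihood.* With $\beta=\beta_{\Pi,R_1}$ from (5), define for $t\in\mathbb R^n$
$$f(t)=\ln\sum_{y}\beta(y)\prod_ip^\sharp(t_i)^{y_i}\big(1-p^\sharp(t_i)\big)^{1-y_i}.$$
We have $\alpha_{\Pi,R_1}(X)=1$. So privacy implies that, almost surely, changing one label changes $\beta$ by a factor of at most $e^\xi$.

As a function of $t_i$, we can therefore write $e^f=p^\sharp b_1+(1-p^\sharp)b_0$ with $b_1/b_0\in[e^{-\xi},e^\xi]$. Hence $|\partial_if|\le(e^\xi-1)/\sigma_0$. Thus $f$ is $\Lambda$-Lipschitz with $\Lambda=2\sqrt L/\sigma_0$.

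*The comparison.* Take densities of the view with respect to the law of $(X,R_1)$ times counting measure. Given $\theta$, the density is $\alpha(X)\,\mathbb E_Ge^{f(X\theta+\sigma G)}$, where now $G\sim\mathcal N(0,I_n)$. If the labels followed the link $p^\sharp$ with parameter $\theta'$, the density would be $\alpha(X)e^{f(X\theta')}$. This second law depends only on $\theta'$, so
$$I(\theta;\mathcal V\mid\theta')\le\mathbb E\Big[\ln\mathbb E_Ge^{f(\boldsymbol\eta+\sigma G)}-f(\boldsymbol\eta+\sigma Xw)\Big].\tag{7}$$

We use two forms of Gaussian concentration [20]. For a $K$-Lipschitz function $F$ and any law $\nu$ on $\mathbb R^n$,
$$\ln\mathbb Ee^{F(G)}\le\mathbb EF(G)+K^2/2,\qquad \mathbb EF(G)-\mathbb E_\nu F\le K\sqrt{2\,\mathrm{KL}(\nu\|\mathcal N(0,I_n))}.$$
Apply them given $(T,w)$. Take $F=f(\boldsymbol\eta+\sigma\,\cdot)$, $K=\sigma\Lambda$, and $\nu$ the conditional law of $Xw$.

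For an orthonormal basis $w_1,\dots,w_D$ of $\theta^\perp$, the vectors $Xw_j$ are independent and are functions of $u$. Hence $\sum_jI(Xw_j;T\mid\theta)\le B\ln2$ by Lemma A.1. Averaging over a random basis shows that the expected divergence of $\nu$ is at most $B/D$.

The expectation of $\mathbb EF(G)-\mathbb E_\nu F$ is thus at most $K\sqrt{2B/D}$. It is also at most $K\,\mathbb E|Xw-G|\le K\sqrt{2n}$. So (7) and the choice of $\sigma$ give
$$I(\theta;\mathcal V\mid\theta')\le\tfrac12\sigma^2\Lambda^2+\sigma\Lambda\sqrt{2k}\le d .$$

*Fano's inequality.* Given $\theta'$, the vector $\theta$ is uniform on a sphere of dimension $d-2\ge d/3$ and radius $\sigma/\sqrt{1+\sigma^2}$. Every ball of radius $c\sigma$ has conditional probability at most $(Cc)^{d-2}$, for an absolute constant $C$. Choose an absolute constant $c$ that makes this at most $e^{-4d}$. Fano's inequality gives
$$\Pr(|\hat\theta-\theta|\le c\sigma)\le\frac{d+\ln2}{4d}\le\frac12 .$$
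Hence $\mathcal R\ge c^2\sigma^2/2$. $\square$

## C Analysis for Randomization and Compression Mechanisms

**Proof of the first claim of Theorem 5.1.** Debias each response to obtain $\tilde y_i$ with $\mathbb E[\tilde y_i\mid x_i,y_i]=y_i$ and $|\tilde y_i|\lesssim1/\xi$. Gaussian integration by parts gives $\mathbb E[x_i\tilde y_i\mid\theta]=\mu\theta$, where $\mu=\mathbb Ep'(\eta)>0$.

Let $\bar\theta=(n\mu)^{-1}\sum_ix_i\tilde y_i$ and $\hat\theta=\bar\theta/|\bar\theta|$. Then $|\hat\theta-\theta|\le2|\bar\theta-\theta|$. Centered i.i.d. vectors satisfy $\mathbb E|\sum_iz_i|^4\le3n^2\,\mathbb E|z_1|^4$. Apply this given $\theta$ to $z_i=x_i\tilde y_i-\mu\theta$, for which $\mathbb E|z_1|^4\lesssim d^2/\xi^4$. $\square$

**Lemma C.1 (Quantizer).** Let $x\sim\mathcal N(0,I_d)$. Let $\kappa$ take values in a fixed finite subset of $[0,\infty)$, be known to both clients, and possibly depend on $x$. Put $\gamma=1-4^{-\kappa}$. Using fresh common randomness, client 1 can convey a vector $\hat x$ with conditional law $\mathcal N(\gamma x,\gamma(1-\gamma)I_d)$, at an expected cost of at most $d\,\mathbb E\kappa+O(\sqrt d)$ bits.

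*Proof.* If $\gamma=0$, nothing is sent. Otherwise we use the Poisson functional representation [21, Section II]. Given common randomness built from a reference law $P_0$, a sender can specify an exact sample from any $P\ll P_0$ by a positive integer $K$ with
$$\mathbb E\log_2K\le\mathrm{KL}(P\|P_0)/\ln2+2.$$
For $P_0=\mathcal N(0,\gamma I_d)$, the divergence is $\kappa d\ln2+\frac\gamma2(|x|^2-d)$. We have $\mathbb E\big||x|^2-d\big|\le\sqrt{2d}$. Encode $K$ by the Elias code, whose length is at most $\log_2K+2\log_2(1+\log_2K)+1$. $\square$

**Proof of Theorem 5.3.** Form $k$ disjoint blocks of $s=\lfloor n/k\rfloor$ samples. For block $j$, client 1 conveys $s^{-1/2}\sum x_i$ by Lemma C.1 with $\gamma=1/2$. Let $z_j$ be $\sqrt2$ times the conveyed vector, so that $z_j\sim\mathcal N(0,I_d)$. The upload is $O(kd)$.

For unit vectors $e$, client 2 forms
$$\Psi(e)=\frac1k\sum_ja_j\operatorname{sign}\langle z_j,e\rangle,\qquad a_j=s^{-1/2}\sum_{i\in\text{block }j}\big(y_i-\mathbb Ep(\eta)\big).$$

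*The mean.* Fix $\theta$ and put $\rho=\langle e,\theta\rangle$. For $i$ in block $j$, the correlation of $\langle z_j,e\rangle$ with $\eta_i$ is $\rho/\sqrt{2s}$. Let $\mathsf N$ and $\varphi$ be the standard normal distribution function and density. Then
$$\mathbb E\Psi(e)=\Gamma(\rho):=\sqrt s\;\mathbb E\big[p(\eta)(2\mathsf N(\lambda\eta)-1)\big],\qquad\lambda=\frac{\rho}{\sqrt{2s-\rho^2}}\in[-1,1].$$
Differentiating and symmetrizing in $\eta$ gives
$$\Gamma'(\rho)=\sqrt s\,\lambda'(\rho)\,\mathbb E\big[\eta\,(p(\eta)-p(-\eta))\,\varphi(\lambda\eta)\big].$$
Here $\lambda'\asymp s^{-1/2}$ and $p$ is strictly increasing. So $c\le\Gamma'\le C$ on $[-1,1]$, for positive constants depending only on $p$.

*The fluctuation.* Let $\Omega=\sup_e|\Psi(e)-\Gamma(\langle e,\theta\rangle)|$. The functions $(a,z)\mapsto a\operatorname{sign}\langle z,e\rangle$ have envelope $|a|$, with $\mathbb Ea_j^2\le1$. Halfspaces have VC dimension $O(d)$, so the uniform covering numbers of this class at relative scale $t<1$ are at most $(2/t)^{O(d)}$. The uniform entropy maximal inequality [22, Theorem 2.14.1] gives $\mathbb E\Omega^2\lesssim d/k$.

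*The output.* For a unit vector $\vartheta$ let $M(\vartheta)=\sup_e|\Psi(e)-\Gamma(\langle e,\vartheta\rangle)|$. The bounds on $\Gamma'$ give
$$c|\vartheta-\theta|-\Omega\le M(\vartheta)\le C|\vartheta-\theta|+\Omega .$$
One label changes $M$ by at most $1/(k\sqrt s)$. Client 2 draws $\hat\theta$ from the sphere with density proportional to $e^{-\zeta M}$, where $\zeta=\xi k\sqrt s/2$. This is the exponential mechanism, so it is $(\xi,0)$-private [23].

Doubling the radius of a spherical cap multiplies its measure by at most $e^{O(d)}$. Comparing with the cap of radius $ct/(2C)$ around $\theta$, we get
$$\Pr\big(t<|\hat\theta-\theta|\le2t\mid\Psi\big)\le\exp\big(O(d)+2\zeta\Omega-c\zeta t/2\big).$$
This is at most $e^{-c\zeta t/4}$ once $t$ exceeds a constant multiple of $\Omega+d/\zeta$. Summing over dyadic $t$ and using $\zeta^2\ge n\xi^2k/8$ gives
$$\mathcal R\lesssim\mathbb E\Omega^2+\frac{d^2}{\zeta^2}\lesssim\frac dk+\frac{d^2}{n\xi^2k}.$$
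Client 2 sends $\hat\theta$ to accuracy $n^{-1/2}$, which preserves this bound. $\square$

**Proof of the upper bound in Theorem 4.5.** The estimate $0$ has risk $1$. Put $k_*=\min\{n,B/d\}$, so that $n_*\asymp\max\{n\xi^2,k_*\}$.

If $n\xi^2\ge k_*$, use Theorem 5.1. Otherwise use Theorem 5.3 with $k=\lfloor c_0k_*\rfloor$, where $c_0\le1$ is an absolute constant small enough to meet the budget. If this $k$ is zero, then $n_*\lesssim1$ and the estimate $0$ suffices. $\square$

## D Analysis for the Combined Mechanism

We prove Theorems 4.3(ii) and 4.4(ii). By the lower bounds and a diagonal argument, it suffices to come within an arbitrary fixed tolerance of the optimal loss. In this appendix, constants may depend on $W$, $\kappa$, $\bar\omega$ and $\xi$, all of which are fixed as $n,d\to\infty$.

**Choice of the channel and the rate.** For Theorem 4.3, start with a nearly optimal test pair. Move $Q$ slightly toward $p(\eta)$ and shrink $\kappa$, so that both constraints become strict.

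Draw $y\sim\operatorname{Ber}(Q)$. For a small $h>0$, let $V$ be the pair $(Q,\min(\kappa,1/h))$ rounded down to multiples of $h$. Replace $Q$ by $\mathbb E[Q\mid\eta,V]$, and replace $\kappa$ by the second coordinate of $V$. The constraints remain strict, by convexity of $\mathrm{JS}$. By Lemma A.2, $\mathcal L$ changes arbitrarily little.

Let $W(\cdot\mid y,\eta)$ be the conditional law of $V$. Approximate the table $W(\cdot\mid\cdot,t)$, uniformly in $t$, by one that takes finitely many values. Given $\eta$, the leakage, the mean rate and the loss are continuous in this table. They are also bounded, the loss by $v_0/I_0$. So all three expectations change arbitrarily little.

For Theorem 4.4, start with randomized response and $\kappa=\log_4^+(v_\xi/\tau)$, which is bounded. Shrink $\kappa$ and round it down. Then lower the level of the randomized response to some $\xi'<\xi$ close to $\xi$. The same continuity applies.

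**Choice of the weight.** Let $\mathbb E_0$ refer to the law $t\sim\mathcal N(0,1)$, $y\sim\operatorname{Ber}(p(t))$, $V\sim W(\cdot\mid y,t)$. With $Q=Q(t,V)$ and $\gamma=1-4^{-\kappa(t,V)}$, put
$$\Upsilon=(Q-p(t))^2+\gamma Q(1-Q),\qquad A=\mathbb E_0[\bar\omega\,\omega\,\Upsilon].$$
Let $\bar\omega$ increase to $\omega$ through finitely valued functions. Then $A$ increases to
$$\mathbb E_0[\omega^2\Upsilon]=I_0\big(1-\mathcal L(Q,\kappa)\big).$$
This limit is positive for a small tolerance, because the optimal loss is at most $4^{-b}$. Fix $\bar\omega$ so that $A$ is positive and close to the limit.

**The remaining parameters.** Step 1 uses the estimator of Theorem 5.1, at level $1$ for Theorem 4.3 and at level $\min(1,\xi)$ for Theorem 4.4. The error $\Delta=\theta-\theta_0$ then satisfies
$$\mathbb E|\Delta|^4=O\big((d/n)^{7/4}\big)=o(d/n).\tag{8}$$

Step 3 uses Lemma C.1. Let $m=\max_i\bar\omega(t_i)|\hat x_i|$. Both clients know $m$ before step 4, and Gaussian tail bounds give $\mathbb Em^2=O(d+\ln n)$. The noise in step 4 is chosen as follows.

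- For Theorem 4.3, it is $\mathcal N(0,\nu m^2I_d)$ with $\nu=\sqrt{n/(d+\ln n)}$.
- For Theorem 4.4 with $\delta>0$, it is $\mathcal N(0,\nu m^2I_d)$ with $\nu=2\ln(2/\delta)/(\xi-\xi')^2$.
- For $\delta=0$, it has density proportional to $e^{-(\xi-\xi')|z|/m}$. Its second moment is $d(d+1)m^2/(\xi-\xi')^2$.

Let $Z$ be the noise plus the rounding error. In each case, the hypotheses give $\mathbb E|Z|^2=o(nd)$. With $\mathsf P$ the projection onto $\theta_0^\perp$, client 1 outputs
$$\hat\theta=\theta_0+\frac1{n_1A}\,\mathsf P\Big(\sum_i\psi_i+Z\Big).$$
It can compute this, because $\sum_i\psi_i+Z$ is the message of step 4 plus terms that it already knows.

**Utility loss.** Condition on $(\theta,\theta_0)$, so that the $\psi_i$ are i.i.d. Define the bounded functions
$$h_y(t)=\bar\omega(t)\sum_VW(V\mid y,t)\big[Q-p(t)+\gamma(y-Q)\big].$$
Since $Q$ is the posterior under $\mathbb E_0$, we have $\mathbb E_0[h_y\mid t]=0$. For the same reason,
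$$p(1-p)(h_1-h_0)=\mathbb E_0[(y-p)h_y\mid t]=\bar\omega\,\mathbb E_0[\Upsilon\mid t].$$
It follows that
$$\mathbb E[\psi\mid x]=x\,\big(p(t+\langle x,\Delta\rangle)-p(t)\big)(h_1-h_0)(t),\qquad \mathbb E\big[p'(t)(h_1-h_0)(t)\big]=A .$$

Expand $p$ around $t$. The vector $\mathsf Px$ is centered and independent of $t$, so the linear term contributes $A\,\mathsf P\Delta$ to $\mathbb E\,\mathsf P\psi$. The remainder has norm $O(|\Delta|^2)$, because $\mathbb E\big[|\langle x,e\rangle|\langle x,\Delta\rangle^2\big]\le\sqrt3|\Delta|^2$ for every unit vector $e$. Also $|\Delta-\mathsf P\Delta|=|\Delta|^2/2$. Hence
$$\big|\theta_0+A^{-1}\mathbb E\,\mathsf P\psi-\theta\big|=O(|\Delta|^2).\tag{9}$$

For the second moment, Lemma C.1 gives
$$\mathbb E\big[|\mathsf P\psi|^2\mid x,y,V\big]=\bar\omega^2\Big(\big[Q-p(t)+\gamma(y-Q)\big]^2|\mathsf Px|^2+\gamma(1-\gamma)(y-Q)^2D\Big).$$
If $y$ were drawn from $\operatorname{Ber}(p(t))$, the expectation would be $D\,\mathbb E_0[\bar\omega^2\Upsilon]\le DA$. Drawing it from its true law changes this by $O\big(\mathbb E[|\langle x,\Delta\rangle|(|x|^2+d)]\big)=O(d|\Delta|)$.

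Combining this with (8), (9) and the bound on $Z$, we obtain
$$\mathcal R\le(1+o(1))\frac d{nA}.$$
Thus $\epsilon_u\le1-A/I_0+o(1)$, which is within the tolerance of the optimum.

**Efficiency reduction.** The cells cost $O(n)$ bits. By (8), $\mathbb E|\eta_i-t_i|\to0$, so the law of $(t_i,V_i)$ converges in total variation to its law under $\mathbb E_0$. Lemma C.1 gives $\epsilon_e\le\mathbb E_0\kappa+o(1)$, which is eventually below $b$.

**Differential privacy.** Given the earlier part of the view, a pilot label affects only step 1. Any other label affects only its own response $V_i$ and the sum in step 4. The response is $\xi'$-private. The sum has Euclidean sensitivity at most $m$, so its release is $(\xi-\xi',\delta)$-private. For $\delta>0$ this is the Gaussian mechanism [23], and for $\delta=0$ it follows from the triangle inequality. Adaptive composition gives $(\xi,\delta)$-privacy.

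**Bayesian privacy leakage.** The pilot samples contribute $O(n_0/n)=o(1)$ to $\epsilon_p^2$. For any other $i$, condition on $\theta$, $y_{-i}$ and the view before step 4. The posterior of $y_i$ is the Bayes update of $p(\eta_i)$ by $W(V_i\mid\cdot,t_i)$.

For each of the finitely many tables, the expected divergence of this update is a uniformly continuous function of the prior. Since $\mathbb E|\eta_i-t_i|\to0$, its mean tends to $\mathbb E_0\,\mathrm{JS}(Q\|p(t))<a^2$.

The conditional laws of the last message under $y_i=0$ and $y_i=1$ have KL divergence at most $1/(2\nu)\to0$. That message therefore moves the posterior by $o(1)$ in mean. Since $\mathrm{JS}$ is uniformly continuous, $\epsilon_p\le a$ eventually. This completes the proofs of Theorems 4.3 and 4.4. $\square$

**Proof of the second claim of Theorem 5.1.** Take $\kappa=0$, and let $W$ be randomized response at level $\xi$. Then $\hat x_i=0$, so steps 3 and 4 are omitted. No cells need to be sent, because $W$ does not depend on $t$. Here $A>0$, since $Q_\xi\ne p(\eta)$. The utility analysis above gives $\epsilon_u\to\mathcal L(Q_\xi,0)=\Phi_\xi(0)$. $\square$
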